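\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,multicol,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\tr}{tr}

\title{Numerically Invertible Black-Box Flows:\\ Lossless Compression with an Optimal Number of Network Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of a neural compressor is limited by how often it must run its network. For normalizing flows, fast lossless codecs are known for specially structured layers, while the known codec for a general flow forms and factorizes the entire Jacobian. In this paper, we determine how many network passes a general flow needs. We first propose the Annealed Lifting Transform (ALT), which turns any smooth bi-Lipschitz flow into an exactly invertible map on discrete data. With $q$ passes through a flow of condition number $\kappa$, its net codelength per dimension exceeds the negative log-likelihood by $O(\ln(1+\gamma/q))$, where $\gamma=\sqrt\kappa+1/\sqrt\kappa-2$. The bound does not depend on the dimension. We then prove a matching lower bound, valid for every codec in sufficiently high dimension, for all $q$ and $\kappa$. It holds even for volume-preserving flows, whose exact likelihood takes a single pass.
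\end{abstract}

\section{Introduction}

A probabilistic model promises a lossless code whose length is its negative log-likelihood. Realizing this promise requires a coding algorithm, and in high dimension the cost of that algorithm decides which models can be used.

For normalizing flows, efficient algorithms have been found one architecture at a time. IDF~\cite{idf} uses integer couplings, and iVPF~\cite{ivpf} uses structured volume-preserving layers. iFlow~\cite{iflow} sets the goal of deriving a numerically invertible map from any continuous flow, and attains it for element-wise, autoregressive and $1\times1$ convolutional layers. These constructions need a Jacobian that is triangular or explicitly factorized. They do not cover residual flows~\cite{iresnet} or continuous-time flows~\cite{ffjord}. Local Bits-Back Coding (LBB)~\cite{lbb} has a black-box version that covers them. In dimension $d$, however, it takes $d$ passes to form the Jacobian, $O(d^2)$ memory to store it and $O(d^3)$ time to factorize it.

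In this paper, we show that the number of passes need not grow with the dimension, and we find the optimal trade-off between passes and codelength. With $q\ge2$ passes through a flow of condition number $\kappa$, the best possible excess codelength per dimension is, in high dimension and up to absolute constant factors,
\begin{equation}
\rho(q,\kappa)=\ln\Big(1+\frac{\gamma}{q}\Big),\qquad \gamma=\sqrt\kappa+\frac1{\sqrt\kappa}-2 .
\label{eq:rho}
\end{equation}
In particular, for $\kappa\ge2$ and small $\varepsilon$, coding within $\varepsilon$ bits per dimension of the likelihood takes $\Theta(\sqrt\kappa/\varepsilon)$ passes.

The upper bound (Theorem~\ref{thm:upper}) is achieved by the Annealed Lifting Transform (ALT). It consists of integer coupling steps and calls to a uniform coder, and it never forms the Jacobian or evaluates its determinant. The lower bound (Theorem~\ref{thm:lower}) applies to all codecs, including those with adaptive queries, unlimited computation and any number of auxiliary bits.

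\section{Black-Box Flows and Lossless Compression}

Sec.~\ref{sec:model} describes the setting and Sec.~\ref{sec:coder} the coder. We construct ALT in Sec.~\ref{sec:alt} and~\ref{sec:build}, and apply it to compression in Sec.~\ref{sec:compress}. Proofs are in the Appendix. Lengths are measured in \emph{nats}. The letter $C$ and the symbols $\lesssim,\asymp$ stand for absolute constants, and $\rnd{\cdot}$ is coordinate-wise rounding.

\subsection{Black-Box Flows in Discrete Space}
\label{sec:model}

A \emph{$(\kappa,H)$-flow} is a diffeomorphism $f$ of $\R^d$ such that the singular values of its Jacobian $J_f$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ everywhere, and $J_{f^{-1}}$ is $H$-Lipschitz in operator norm. The symmetric interval is only a normalization. Singular values in $[s_1,s_2]$ give $\kappa=s_2/s_1$ after removing a scalar factor, which the Modular Scale Transform of~\cite{iflow} handles. With the standard Gaussian prior $p_Z$, the model density is
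\[
p_X(x)=p_Z(f(x))\,|\det J_f(x)|.
\]

A \emph{pass} is one evaluation of $f$ or $f^{-1}$, or one Jacobian-vector or vector-Jacobian product of either map. Passes are the only access to the flow.

As in~\cite{iflow}, data are quantized to $\bar x=2^{-k}\lfloor 2^kx\rfloor$, and $\delta=2^{-kd}$ is the volume of a bin. A \emph{numerically invertible flow} maps $\bar x$ and a bit-stream to a quantized latent $\bar z$ and a new bit-stream, in a way that can be undone exactly. Its codelength is the net growth of the stream. As usual in bits-back coding, the stream starts with auxiliary bits, which the decoder recovers. Encoder and decoder share random numbers, so we need no assumption that the bits in the stream are random.

\subsection{Gaussian Coding with a Uniform Coder}
\label{sec:coder}

We store the stream with the Uniform Base Conversion System (UBCS) of~\cite{iflow}, a last-in-first-out coder for uniform symbols. Its two word-size parameters $K,M$ are set to large constant multiples of $k$. Two uniform operations simulate one non-uniform operation, as in rANS~\cite{duda}. This gives the following primitives, which we apply to vectors coordinate by coordinate.

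\begin{lemma}
\label{lem:gauss}
For $C\le s\le 2^k$ there are two stream operations, each of which can be undone exactly.

\textbf{P1:} $\Pop_s$ returns a symmetric random integer $y$, independent of the past, with $|y|\le s^2$ and $\E y^2=s^2+O(1)$. The expected growth of the stream is at most $-\ln(\sqrt{2\pi}s)-\frac12+O(1/s)$.

\textbf{P2:} $\Push_s(u)$ stores any $u\in\Z$. The growth of the stream is at most $\ln(\sqrt{2\pi}s)+u^2/(2s^2)+O(1/s)$.
\end{lemma}

\subsection{Annealed Lifting Transform}
\label{sec:alt}

\begin{algorithm}[h]
\small
\caption{Annealed Lifting Transform (ALT), with $S=J_f(\bar x)J_f(\bar x)^\top$.}
\label{alg:alt}
\begin{multicols}{2}
\textbf{Forward: $\bar z=\bar f(\bar x)$.}
\begin{algorithmic}[1]
\STATE $w\gets\Pop_\sigma$;
\FOR{$i=1,\dots,T$}
\STATE $y\gets\Pop_{\sigma\sqrt{\tau_i}}$;
\STATE $\Delta\gets\rnd{b_i(S)(w+y)}$;
\STATE $(w,y)\gets(w+\Delta,\,y-\Delta)$;
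\STATE $\Push_{\sigma\sqrt{\tau_i}}(y)$;
\ENDFOR
\STATE $\bar z\gets2^{-k}(\rnd{2^kf(\bar x)}+w)$;
\STATE $u\gets\rnd{2^kf^{-1}(\bar z)}-2^k\bar x$;
\STATE $\Push_{\sigma\sqrt\theta}(u)$; \textbf{return} $\bar z$.
\end{algorithmic}
\columnbreak
\textbf{Inverse: $\bar x=\bar f^{-1}(\bar z)$.}
\begin{algorithmic}[1]
\STATE Undo $\Push_{\sigma\sqrt\theta}$ to get $u$;
\STATE $\bar x\gets2^{-k}(\rnd{2^kf^{-1}(\bar z)}-u)$;
\STATE $w\gets2^k\bar z-\rnd{2^kf(\bar x)}$;
\FOR{$i=T,\dots,1$}
\STATE Undo $\Push_{\sigma\sqrt{\tau_i}}$ to get $y$;
\STATE $\Delta\gets\rnd{b_i(S)(w+y)}$;
\STATE $(w,y)\gets(w-\Delta,\,y+\Delta)$;
\STATE Undo $\Pop_{\sigma\sqrt{\tau_i}}$ with $y$;
\ENDFOR
\STATE Undo $\Pop_\sigma$ with $w$; \textbf{return} $\bar x$.
\end{algorithmic}
\end{multicols}
\end{algorithm}

Write $J=J_f(\bar x)$ and $S=JJ^\top$. The eigenvalues $\lambda$ of $S$ lie in $[1/\kappa,\kappa]$, and a product with $S$ or $S^{-1}$ takes two passes. LBB decodes a noise vector $w$ with covariance proportional to $S$, adds it to $f(\bar x)$, and encodes the residual $u\approx J^{-1}w$, which is isotropic. We keep this outer structure. Decoding $w$ is the step that needed a factorization, and we replace it by a gradual change in the shape of an isotropic vector.

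A \emph{schedule} consists of real polynomials $b_1,\dots,b_T$ in $\lambda$ and $1/\lambda$, and positive numbers $\tau_1,\dots,\tau_T,\theta$. Given a schedule and a large width $\sigma$, ALT is displayed in Alg.~\ref{alg:alt}. Lines 4--5 of the forward map preserve $w+y$, so they form a bijection of integer vectors. Up to rounding, with $B=b_i(S)$, they act as
\begin{equation}
w'=(I+B)w+By,\qquad y'=(I-B)y-Bw.
\label{eq:lift}
\end{equation}
For small $B$, the vector $w$ is stretched by $I+B$ and $y$ is contracted by the same amount. Storing $y'$ then takes about $\tr B$ fewer nats than drawing $y$ released. If $\sum_ib_i(\lambda)\approx\frac12\ln\lambda$, the savings add up to $\ln|\det J|$.

The loss is of second order in $B$. To measure it, put $\Psi(\xi)=\xi-1-\ln\xi$ and define the following functions of $\lambda$:
\begin{equation}
a_i=\exp\Big(2\sum_{j\le i}b_j\Big),\qquad
D=\sum_{i=1}^Tb_i^2\Big(\frac{a_{i-1}}{\tau_i}+\frac{\tau_i}{a_{i-1}}\Big),\qquad
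E=2D+\frac12\max_{|h|\le4D}\Psi\Big(\frac{e^ha_T}{\lambda\theta}\Big).
\label{eq:DE}
\end{equation}
Call a schedule \emph{$q$-admissible} if Alg.~\ref{alg:alt} uses at most $q$ passes in each direction, $T\le q$, all $\tau_i$ and $\theta$ lie in $[1/\kappa,\kappa]$, and
\[
\sup D\le\tfrac18,\qquad \sum_i\sup|b_i|\le C(1+\ln\kappa).
\]
All suprema are over $\lambda\in[1/\kappa,\kappa]$.

\begin{proposition}
\label{prop:cost}
Let $f$ be a $(\kappa,H)$-flow, $q\ge2$, $0<\eta<\frac12$ and $k\ge C\ln(d\kappa q(1+H)/\eta)$. For a $q$-admissible schedule and a suitable $\sigma=(\kappa q)^{O(1)}/\eta$, ALT satisfies $\|\bar z-f(\bar x)\|\le\eta$, and its expected codelength is at most $-\ln|\det J|+d(\sup E+\eta)$.
\end{proposition}

\subsection{Building Numerically Invertible Black-Box Flows}
\label{sec:build}

A good schedule must approximate $\frac12\ln\lambda$ with small total degree. It must also keep $\tau_i$ comparable to $a_{i-1}(\lambda)$ wherever $b_i(\lambda)$ is significant, although the values of $a_{i-1}$ may differ by a factor of order $\kappa^2$. To meet both requirements, we write
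\[
\ln\lambda=\ln(1+\lambda)-\ln(1+1/\lambda)
\]
and split the Chebyshev series of each term into dyadic blocks. We apply the blocks in \emph{decreasing} order of degree. In this order, each block acts mainly on a part of the spectrum where the current variance is constant up to a bounded factor. Blocks of low degree are cheap, so we divide them into more steps.

\begin{proposition}
\label{prop:schedule}
For all $\kappa\ge1$ and $q\ge2$ there is an explicit $q$-admissible schedule with $\sup E\le C\rho(q,\kappa)$.
\end{proposition}

The two propositions give our first main result.

\begin{theorem}
\label{thm:upper}
Let $f$ be a $(\kappa,H)$-flow on $\R^d$, $q\ge2$, $0<\eta<\frac12$ and $k\ge C\ln(d\kappa q(1+H)/\eta)$. ALT uses at most $q$ passes in each direction. For every $\bar x$ and every initial stream of at least $Cqdk$ bits:

\textbf{P1:} The inverse map recovers $\bar x$ and the initial stream exactly.

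\textbf{P2:} $\|\bar z-f(\bar x)\|\le\eta$.

\textbf{P3:} The expected codelength is at most $-\ln|\det J_f(\bar x)|+d\,(C\rho(q,\kappa)+\eta)$.
\end{theorem}

The polynomials are applied by their usual recurrences. Apart from the passes, the stream and data-independent coding tables, ALT therefore needs $\tilde O(qd)$ arithmetic operations and a constant number of vectors. Property \textbf{P1} also holds for inexact passes, provided that equal inputs give equal outputs.

\subsection{Lossless Compression via Bits-back Dequantization}
\label{sec:compress}

To compress $\bar x$, we apply ALT and then $\Push_{2^k}(2^k\bar z)$. By Lemma~\ref{lem:gauss} and Theorem~\ref{thm:upper}, the net codelength $L$ satisfies
\begin{equation}
\E L\le-\ln(p_X(\bar x)\delta)+d\,(C\rho(q,\kappa)+3\eta)+\eta\|f(\bar x)\|.
\label{eq:code}
\end{equation}
This holds for each $\bar x$, so the data need not follow the model. Decreasing $\eta$ costs precision but no additional passes.

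Integer data $x^\circ$ are handled as in~\cite{lbb,iflow}. We first decode $k$ uniform fractional bits per coordinate, masked by shared random bits, and append them to $x^\circ$. This cancels the term $-\ln\delta$. The expected codelength is then the uniform dequantization bound plus at most $Cd\rho(q,\kappa)$, up to terms that vanish as $k\to\infty$.

\subsection{Extensions}

\textbf{Compositions.} Let $f=f_\ell\circ\dots\circ f_1$, where $f_l$ is a $(\kappa_l,H)$-flow with parameter $\gamma_l$ as in Eq.~(\ref{eq:rho}), and let $\Gamma=\sum_l\sqrt{\gamma_l}>0$. Apply ALT to layer $l$ with $q_l=2+\lfloor q\sqrt{\gamma_l}/\Gamma\rfloor$ passes. This takes at most $2\ell+q$ layer passes in total. By \textbf{P2}, the intermediate points converge to the exact ones as $k\to\infty$. By \textbf{P3}, the limiting excess per dimension is at most $C\sum_l\gamma_l/q_l\le C\Gamma^2/q$.

\textbf{Residual and continuous-time flows.} A layer $x+v(x)$ with $\mathrm{Lip}(v)\le c<1$ and Lipschitz derivative admits $\sqrt{\kappa_l}=1/(1-c)$, so $\gamma_l=c^2/(1-c)$. For $\ell\ge2\Lambda$ Euler steps of a smooth $\Lambda$-Lipschitz vector field over unit time, we get $\Gamma^2\le2\Lambda^2$. The excess over the negative log-likelihood of the discretized flow is thus $O(\Lambda^2/q)$ per dimension, even when its condition number is exponential in $\Lambda$.

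\section{Optimality among All Codecs}

A \emph{$q$-pass codec} is an encoder and a decoder, each making at most $q$ adaptive passes. They may perform arbitrary measurable computations and share randomness independent of the flow and the data. The encoder receives $\bar x$ and any fixed number of uniform auxiliary bits, and writes a binary message. The decoder reads the message, finds its end by itself, and returns both $\bar x$ and the auxiliary bits. The net codelength $L$ is the message length minus the auxiliary length, in nats. The \emph{redundancy} is
\[
\mathrm{Red}(f)=\frac1d\,\E\big[L+\ln(p_X(x)\delta)\big],\qquad x\sim p_X .
\]

The method of Sec.~\ref{sec:compress} is such a codec. Its message is the final UBCS state, which takes $O(k)$ bits, followed by the stack from top to bottom. Since $\ln|\det J_f|$ is $d\kappa^2H$-Lipschitz and $f$ is $\sqrt\kappa$-Lipschitz, Eq.~(\ref{eq:code}) gives
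\[
\mathrm{Red}(f)\le C\rho(q,\kappa)+O(\eta+k/d).
\]
With $\eta=1/d$ and $k=O(\ln(d\kappa q(1+H)))$, the last term vanishes as $d\to\infty$. Our second main result shows that the first term is unavoidable.

\begin{theorem}
\label{thm:lower}
Let $\kappa>1$ and $q\ge1$. For every $d\ge d_0(q,\kappa)$ there is a distribution over linear, volume-preserving $(\kappa,0)$-flows on $\R^d$, all with the same singular values, with the following property. At every precision $k$, every $q$-pass codec that is lossless for these flows satisfies
\[
\E_f\,\mathrm{Red}(f)\ge\frac1{150}\,\rho(q,\kappa).
\]
\end{theorem}

The codec may know the distribution, and hence the determinant and the spectrum. It can evaluate $p_X$ exactly in one pass, and can sample from $p_X$ in one pass. Thus the efficiency of iVPF and iFlow depends on the structure of their layers, and does not follow from having a tractable likelihood.

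The idea of the proof is to run the encoder and then the decoder on an arbitrary matrix $J$, and to check whether decoding succeeds. By Kraft's inequality, this yields a nonnegative statistic of mean at most $|\det J|$, even for matrices outside the family. We then find a second family with a smaller determinant that is hard to distinguish from the first. To control adaptive queries, we associate one rank-one Blaschke--Potapov factor with each query. The loss in likelihood ratio is then bounded by a sum over the factors.

Passes are counted per data point, as is appropriate when the Jacobian changes between data points. A single linear flow could of course be factorized once. Such preprocessing does not help in general. Consider a conditional flow with $N$ equally likely labels, known to both sides, and an independent hard matrix for each label. A preprocessing stage of $P$ passes touches at most $P$ labels. Theorem~\ref{thm:lower} applies to each untouched label, and redundancy is nonnegative on the others. The bound therefore loses only a factor $1-P/N$.

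\section{Comparison with the State of the Art}

Table~\ref{tab:compare} summarizes the guarantees. For fixed $\kappa$ and a fixed tolerance per dimension, ALT reduces the passes for a general flow from order $d$ to a constant. It reduces the remaining work from cubic to nearly linear.

\begin{table}[h]
\centering
\small
\caption{Cost per data point and excess codelength per dimension, at high precision.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
method & flow & passes & other work & excess\\
\midrule
LBB~\cite{lbb}, iFlow~\cite{iflow} & coupling layer & $O(1)$ & $\tilde O(d)$ & negligible\\
LBB, black box~\cite{lbb} & general & $d+O(1)$ & $O(d^3)$ & negligible\\
\textbf{ALT} (Theorem~\ref{thm:upper}) & general & $q$ & $\tilde O(qd)$ & $O(\ln(1+\gamma/q))$\\
\midrule
any codec (Theorem~\ref{thm:lower}) & general, large $d$ & $q$ & unlimited & $\Omega(\ln(1+\gamma/q))$\\
\bottomrule
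\end{tabular}
\end{table}

\section{Related Work}

The closest works are LBB~\cite{lbb}, from which we take the outer steps of Alg.~\ref{alg:alt}, and iFlow~\cite{iflow}, from which we take the coder and the requirements on a numerically invertible flow. Rounded couplings appear in IDF~\cite{idf}. Applying a matrix to one integer vector and its inverse to a second one is the idea of multi-dimensional lifting in audio coding~\cite{geiger}.

Gradual transport with small second-order losses underlies annealed importance sampling~\cite{neal}. Ruan et al.~\cite{ruan} derived a bits-back coder from it, and noted that its non-factorized intermediate distributions are difficult to code in high dimension. ALT only codes with product distributions. Bits-back coding with diffusion models~\cite{vdm} also improves with the number of steps, but needs a network trained across noise levels. The savings in Eq.~(\ref{eq:lift}) resemble Hutchinson's trace estimator~\cite{hutch}, which has been combined with series expansions to estimate log-determinants~\cite{han,iresnet}. Peng and Gao~\cite{fp} estimate flow determinants by products of stepwise probes. These estimators return a number and do not provide a code.

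Oracle constructions of sources that resist efficient compression appear in~\cite{wee}. Our hard instances are randomly rotated matrices with common eigenvalues and different multiplicities. This choice, and the simulation of adaptive queries from Gaussian vectors, follow the matrix-vector lower bounds of Chewi et al.~\cite{chewi} and Derezi\'nski, Epperly and Meyer~\cite{dem}. Those arguments give indistinguishability below a polynomial-degree threshold. We need a likelihood-ratio bound that remains linear in $q$ above the threshold and allows inverse queries. We obtain it from the classical factors of Potapov~\cite{potapov} and a matrix weight of Bernstein--Szeg\H{o} type.

\section{Conclusions and Discussions}

We have shown that every smooth bi-Lipschitz flow can be used for lossless compression with a dimension-independent number of passes, and that $\Theta(\ln(1+\gamma/q))$ is the optimal redundancy in high dimension.

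The results are theoretical, and we have neither tuned the constants nor run experiments. The guarantee concerns net codelength, so the auxiliary bits have to be amortized. A pass through $f^{-1}$ counts as one operation, although for residual layers it is computed iteratively. Finally, our threshold $d_0$ is not explicit. The trade-off when $q$ is comparable to $d$ remains open.

\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:gauss} in Gaussian Coding}

UBCS keeps a state $c\in[2^M,2^{M+K})$ and a stack of $K$-bit words. Let $R<2^K$. To encode a symbol $e\in\{0,\dots,R-1\}$, it sets $c\gets cR+e$, and moves the lowest $K$ bits to the stack if $c\ge2^{M+K}$. To decode, it moves a word back if $c<2^MR$, and then divides by $R$ with remainder. In both directions a word moves exactly when the intermediate value is at least $2^{M+K}$, so the two operations are mutually inverse.

Define the length of the stream as $\ln c$ plus $K\ln2$ per word. Since $c\ge2^M$, encoding increases the length by at most $\ln R+2^{-M}$, and decoding decreases it by at least $\ln R-2^{-M}$.

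Let $\varphi(u)=e^{-u^2/2s^2}/(\sqrt{2\pi}s)$. By Poisson summation and the Gaussian tail bound, the sums of $\varphi(u)$ and $u^2\varphi(u)$ over integers $|u|\le s^2$ are $1$ and $s^2$, up to $O(s^{-10})$. Give each such $u$ a block of $R_u=\lceil s^6\varphi(u)\rceil$ consecutive symbols. The total number of symbols is $R=s^6+O(s^2)$, and
\[
P(u):=R_u/R=\varphi(u)(1+O(s^{-4}))+O(s^{-6}).
\]
Thus $P$ is symmetric with variance $s^2+O(1)$. Also $|P(u)-\varphi(u)|=O(s^{-5})$, so $|P\ln P-\varphi\ln\varphi|=O(s^{-5}\ln s)$ at each $u$. The entropy of $P$ is therefore $\ln(\sqrt{2\pi}s)+\frac12+O(1/s)$.

\textbf{P1.} Decode a symbol of range $R$ and add a fresh shared uniform number modulo $R$. The result is uniform and independent of the past. Return the label $y$ of its block, and encode its offset in the block with range $R_y$. Then $y\sim P$, and the growth is at most $\ln P(y)+2^{1-M}$. Given $y$, these steps can be reversed.

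\textbf{P2.} If $|u|\le s^2$, decode an offset of range $R_u$ and encode the corresponding symbol with range $R+1$. The growth is at most $-\ln\varphi(u)+O(s^{-4})+2^{1-M}$. Otherwise, store a self-delimiting binary description of $u$, followed by the spare symbol $R$. This costs $O(\ln|u|)$, which for large $s$ is below $|u|/2\le u^2/(2s^2)$. The last symbol identifies the case, so the operation can be reversed. \qed

\subsection{Correctness of ALT (Alg.~\ref{alg:alt})}

The inverse map first recovers $u$. It evaluates $f^{-1}$ at the same point $\bar z$ as the forward map, so it obtains $\bar x$ exactly. It then obtains the final $w$, and has access to the same matrix $S$. Each lifting step preserves $w+y$. Hence the inverse computes the same $\Delta$ and recovers the previous $w$ and $y$. All stream operations are undone in reverse order. This proves \textbf{P1} of Theorem~\ref{thm:upper}. Properties \textbf{P2} and \textbf{P3} follow from the two propositions proved next. \qed

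\subsection{Proposition~\ref{prop:cost} in ALT}

Let $y_i$ be the vector drawn in step $i$, let $y_i'$ be the vector stored, and let $w_i$ be the value of $w$ after that step. All widths lie in $[\sigma/\sqrt\kappa,\sigma\sqrt\kappa]$. By Lemma~\ref{lem:gauss}, the expected codelength is at most
\begin{equation}
\sum_{i=1}^T\Big(\frac{\E\|y_i'\|^2}{2\sigma^2\tau_i}-\frac d2\Big)+\frac{\E\|u\|^2}{2\sigma^2\theta}-\frac d2+\frac d2\ln\theta
\label{eq:account}
\end{equation}
plus $O(qd\sqrt\kappa/\sigma)$.

\textbf{The ideal run.} Rescale each drawn vector so that its coordinate variance is exactly the squared width. Apply Eq.~(\ref{eq:lift}) without rounding, and set $u=J^{-1}w_T$. We first bound Eq.~(\ref{eq:account}) for this run.

The drawn vectors are independent and centered. Hence $w_i$ has covariance $\sigma^2v_i(S)$, where
\[
v_0=1,\qquad v_i=(1+b_i)^2v_{i-1}+b_i^2\tau_i .
\]
Eq.~(\ref{eq:account}) is a sum over the eigenvalues $\lambda$ of $S$. Each contributes
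\begin{equation}
\sum_ic_i+\frac{\xi-1}2+\frac{\ln\theta}2,\qquad\text{where}\quad c_i=-b_i+\frac{b_i^2}2\Big(1+\frac{v_{i-1}}{\tau_i}\Big),\quad\xi=\frac{v_T}{\lambda\theta}.
\label{eq:eig}
\end{equation}
Put $e_i=b_i^2(v_{i-1}/\tau_i+\tau_i/v_{i-1})\ge2b_i^2$. Since $D\le1/8$, we have $|b_i|\le1/4$. Consequently
\begin{equation}
b_i-b_i^2\le\ln(1+b_i)\le\frac12\ln\frac{v_i}{v_{i-1}}\le b_i+\frac{b_i^2}2\Big(1+\frac{\tau_i}{v_{i-1}}\Big).
\label{eq:step}
\end{equation}
It follows that $|\ln(v_i/a_i)|\le2\sum_{j\le i}e_j$. If $v_j/a_j\in[\frac12,2]$ for all $j<i$, then $\sum_{j\le i}e_j\le2D$, and so $|\ln(v_i/a_i)|\le4D<\ln2$. By induction,
\[
\sum_ie_i\le2D,\qquad|\ln(v_T/a_T)|\le4D.
\]
Eq.~(\ref{eq:step}) also gives $c_i\le e_i-\frac12\ln(v_i/v_{i-1})$. Summing over $i$, the contribution in Eq.~(\ref{eq:eig}) is at most
\[
-\tfrac12\ln\lambda+2D+\tfrac12\Psi(\xi)\le-\tfrac12\ln\lambda+E(\lambda).
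\]
The terms $-\frac12\ln\lambda$ sum to $-\ln|\det J|$.

\textbf{Rounding and curvature.} Let $A$ denote a quantity bounded by $(\kappa q)^{O(1)}$, which may change between occurrences. Rescaling a vector drawn at width $s$ multiplies it by $1+O(s^{-2})$, and so moves it by $O(\sqrt d)$. Each rounding also contributes $O(\sqrt d)$. Errors in $w$ are amplified by at most $\prod_i(1+\sup|b_i|)\le A$. The actual $w_i$ and $y_i'$ are therefore always within $A\sqrt d$ of their ideal values.

Similarly, $\|w_T\|\le A\sigma^2\sqrt d$ always holds, and hence $\|\bar z-f(\bar x)\|\le2^{-k}A\sigma^2\sqrt d$. Taylor's formula for $f^{-1}$ at $f(\bar x)$ gives
\[
\|u-J^{-1}w_T\|\le A\sqrt d+2^{-k}HA\sigma^4d .
\]
For $\sigma=(\kappa q)^{O(1)}/\eta$, the assumption on $k$ ensures that $\|\bar z-f(\bar x)\|\le\eta$, that all widths are at most $2^k$, and that $u$ is within $A\sqrt d$ of its ideal value.

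The ideal vectors have root-mean-square norm at most $A\sigma\sqrt d$. By the Cauchy--Schwarz inequality, the actual and ideal values of Eq.~(\ref{eq:account}) differ by at most $Ad/\sigma$. Taking $\sigma$ to be a sufficiently large fixed power of $\kappa q$, divided by $\eta$, makes the total error at most $\eta d$. \qed

\subsection{Proposition~\ref{prop:schedule} in ALT}

Let $q_0$ be an absolute constant fixed below. If $q<q_0$, take $T=0$ and $\theta=\kappa$. Then $D=0$ and $1/(\lambda\theta)\in[\kappa^{-2},1]$. Since $\Psi(e^{-h})\le\min(h,h^2/2)$ for $h\ge0$,
\[
E\le\min(\ln\kappa,\ln^2\kappa)\lesssim\ln(1+\gamma)\lesssim\rho(q,\kappa).
\]

For $q\ge q_0$ we use two real parameters, $n\ge1$ and $N\ge N_0$, where $N_0$ is a large absolute constant. The \emph{levels} are the powers of two $m$ with $1\le m\le Nn$, taken in decreasing order. Level $m$ has a polynomial $g_m$ of degree less than $2m$. It is applied in
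\[
T_m=\big\lceil N\min\{(n/m)^{1/2},(n/m)^2\}\big\rceil
\]
equal steps. Summing separately over $m\le n$ and $m>n$ gives
\begin{equation}
\sum_mmT_m\lesssim Nn,\qquad\sum_m\frac{e^{-m/n}}{T_m}\lesssim\frac1N.
\label{eq:alloc}
\end{equation}
We run through the levels at most twice. Thus the numbers of passes and of steps are at most $C_1Nn$ for an absolute constant $C_1$. Set $q_0=C_1N_0$.

\textbf{(i) The case $\kappa\ge3/2$.} Let $n\le\sqrt\kappa$ and $\theta=\kappa/n^2$. Define $\alpha\in(0,1)$ by $4\alpha/(1-\alpha)^2=n^2$. Then $\alpha=\exp(-2\operatorname{arsinh}(1/n))$, so $e^{-2/n}\le\alpha\le e^{-1/n}$. For $\nu\in[0,n^2]$ write $\nu=n^2\sin^2(\phi/2)$. Since $1+\nu=|1-\alpha e^{\mathrm i\phi}|^2/(1-\alpha)^2$, we have
\begin{equation}
\frac12\ln(1+\nu)=\sum_{j\ge1}\frac{\alpha^j}j(1-\cos j\phi).
\label{eq:series}
\end{equation}
The $j$-th term is a polynomial of degree $j$ in $\nu$. Let $g_m(\nu)$ be the sum over $m\le j<2m$, and let $F_m(\nu)$ be the sum over $j\ge m$. Put $\mu_m=\max(1,n^2/m^2)$. We claim that
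\begin{equation}
0\le g_m(\nu)\lesssim e^{-m/(2n)}\min(1,\nu/\mu_m),\qquad e^{2F_m(\nu)}\asymp1+\min(\nu,\mu_m).
\label{eq:blocks}
\end{equation}

Firstly, $1-\cos j\phi\le2\min(1,j^2\nu/n^2)$ gives $g_m\le8e^{-m/n}\min(1,m^2\nu/n^2)$. This implies the first claim, since for $m>n$ the factor $m^2/n^2$ is absorbed by $e^{-m/(2n)}$.

Secondly, both sides of the second claim are $\asymp1$ when $m\ge n$. For $m<n$, note that $\sum_j|\alpha^j-\mathbf 1_{j<n}|/j=O(1)$. Applying this and Eq.~(\ref{eq:series}) with any $l\ge1$ in place of $n$, at the same $\phi$, gives
\[
\sum_{1\le j<l}\frac{1-\cos j\phi}j=\frac12\ln\big(1+l^2\sin^2(\phi/2)\big)+O(1).
\]
Subtracting the case $l=m$ from the case $l=n$ yields $e^{2F_m}\asymp(1+\nu)/(1+\nu/\mu_m)\asymp1+\min(\nu,\mu_m)$, as claimed.

The terms omitted from the levels have $j>Nn$ and sum to $O(e^{-N})$. Put $\nu_+=\lambda/\theta$ and $\nu_-=1/(\lambda\theta)$. Both lie in $(0,n^2]$. The schedule has two phases.

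In the first phase, each step of level $m$ has $b=g_m(\nu_+)/T_m$ and $\tau=\mu_m$. By Eq.~(\ref{eq:blocks}), throughout this level $a\asymp1+\min(\nu_+,\mu_m)$. Hence
\[
a/\tau+\tau/a\lesssim\max(1,\mu_m/\nu_+).
\]

In the second phase, each step of level $m$ has $b=-g_m(\nu_-)/T_m$ and $\tau=1/\mu_m$. Now $a\asymp(1+\nu_+)/(1+\min(\nu_-,\mu_m))$. Since $\nu_+\le1/\nu_-$ and $\mu_m\ge1$,
\[
1\lesssim\frac a\tau\lesssim\frac{\mu_m(1+1/\nu_-)}{1+\min(\nu_-,\mu_m)}\lesssim\max(1,\mu_m/\nu_-).
\]

In either phase, Eq.~(\ref{eq:blocks}) now shows that level $m$ contributes $O(e^{-m/n}/T_m)$ to $D$. By Eq.~(\ref{eq:alloc}), $D\lesssim1/N$, which is at most $1/8$ for large $N_0$. Also $\sum_i\sup|b_i|\lesssim1+\ln n$ and $1\le\mu_m,\theta\le\kappa$. Finally,
\[
\frac{a_T}{\lambda\theta}=\frac1\theta\cdot\frac{\theta+\lambda}{\theta\lambda+1}\cdot\exp\big(O(e^{-N})\big),\qquad\frac1\theta\le\frac{\theta+\lambda}{\theta\lambda+1}\le\theta .
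\]
Therefore $E\le\ln\theta+O(1/N)$.

In the present case $\gamma\asymp\sqrt\kappa$. If $q\ge q_0\sqrt\kappa$, choose $n=\sqrt\kappa$ and $N=q/(C_1n)$. Then $\theta=1$ and $E\lesssim\sqrt\kappa/q\lesssim\rho$. Otherwise choose $N=N_0$ and $n=q/q_0$. Then $E\le2\ln(q_0\sqrt\kappa/q)+O(1)\lesssim\rho$, because $\gamma/q\gtrsim1$. Both choices satisfy $C_1Nn=q$, so the schedule is $q$-admissible.

\textbf{(ii) The case $\kappa<3/2$.} Let $\epsilon=\kappa-1$, so that $|1-\lambda|\le\epsilon<1/2$ and $\gamma\asymp\epsilon^2$. Take $n=\theta=1$ and $N=q/C_1$. Use a single phase with $\tau=1$ and $b=g_m/T_m$, where
\[
g_m(\lambda)=-\sum_{m\le j<2m}\frac{(1-\lambda)^j}{2j}.
\]
Then $|g_m|\le\epsilon2^{-m}$, so $\sum_i\sup|b_i|\lesssim1$ and $a_i\asymp1$. Eq.~(\ref{eq:alloc}) gives $D\lesssim\epsilon^2/N$. The omitted terms of the series for $\frac12\ln\lambda$ have $j>N\ge2$, so $|\ln(a_T/\lambda)|\lesssim\epsilon^22^{-N}$. Thus the schedule is $q$-admissible and $E\lesssim\epsilon^2/N\lesssim\rho$. \qed

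\subsection{Theorem~\ref{thm:lower} for All Codecs}

Put $Q=2q+1$ and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\gamma=4r^2/(1-r^2)$. Fix $t\in(0,r]$, to be chosen at the end. For $\zeta$ on the unit circle, define
\[
\psi(\zeta)=\frac{1-r\zeta}{1+r\zeta},\qquad P_t(\zeta)=\frac{1-t^2}{|1-t\zeta|^2},\qquad\beta=\frac{Q\,t^2(1-r)}{(1-t)(1-rt)}.
\]
Note that $|\psi|\in[\kappa^{-1/2},\kappa^{1/2}]$. Integrals over the circle use the uniform probability measure. We call a function \emph{analytic} if it extends holomorphically to a neighborhood of the closed disc. If $h$ is analytic with no zeros in the closed disc, Poisson's formula states that $\int P_t\ln|h|=\ln|h(t)|$. Implicit constants in this subsection may depend on $Q,r,t$, and in limits as $n\to\infty$ also on $m$.

\textbf{Step 1: From a codec to a determinant statistic.} Given any invertible matrix $J$, draw $z\sim p_Z$ and compute $x=J^{-1}z$. Run the encoder on $\bar x$ with the flow $J$, and run the decoder on its message. Stop either one if it attempts more than $q$ passes. Accept if the decoder stops at the end of the message and returns $\bar x$ and the auxiliary bits. Output
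\[
Y=\frac{e^{-L}}{p_Z(z)\delta}\ \text{ on acceptance},\qquad Y=0\ \text{ otherwise}.
\]
This algorithm makes at most $Q$ products with $J$, $J^{-1}$ or their transposes. For fixed shared randomness, the accepted messages are distinct and form a prefix-free set. Kraft's inequality, after averaging over the auxiliary bits, gives $\E\sum_{\bar x}e^{-L}\mathbf 1_{\rm accept}\le1$. Substituting $z=Jx$, we obtain
\begin{equation}
\E Y\le|\det J|\qquad\text{for every invertible }J.
\label{eq:kraft}
\end{equation}
If $|\det J|=1$ and the codec is lossless for $J$, then $d\cdot\mathrm{Red}(J)=\E[-\ln Y]$.

\textbf{Step 2: Two random flows.} Let $n=\lfloor d/2\rfloor$ and identify $\R^{2n}$ with $\CC^n$. For odd $d$, all flows fix the remaining coordinate, which needs no queries. Let $m$ be a large multiple of four and let $\zeta_1,\dots,\zeta_m$ be the $m$-th roots of unity. Take
\[
J=U\psi(\Omega)U^*,
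\]
where $U$ is a Haar unitary matrix and $\Omega$ is diagonal, with $\zeta_j$ repeated $n_j$ times. A query applies $U\chi(\Omega)U^*$ for one of the four \emph{multipliers} $\chi\in\{\psi,1/\psi,\bar\psi,1/\bar\psi\}$.

In \emph{model 0}, each $n_j$ equals $\lfloor n/m\rfloor$, and the remainder is added at the root $\mathrm i$. Since $\psi(-\zeta)=1/\psi(\zeta)$ and $|\psi(\mathrm i)|=1$, these flows preserve volume. This is the distribution in the theorem.

In \emph{model 1}, $n_j=n\pi_j+O(1)$, where $\pi_j=P_t(\zeta_j)/\sum_lP_t(\zeta_l)$. The real determinant is $\prod_j|\psi(\zeta_j)|^{2n_j}$. Fix $\varepsilon>0$. By Poisson's formula and Eq.~(\ref{eq:kraft}), for large $m$ and then large $n$,
\begin{equation}
\E_1Y\le\exp\big(2n(\ln\psi(t)+\varepsilon)\big).
\label{eq:alt}
\end{equation}

\textbf{Step 3: What the queries reveal.} Let $X$ be an $n\times Q$ matrix of independent standard complex Gaussians. Split its rows into blocks $X_j$ of sizes $n_j$, and set $G_j=X_j^*X_j/n$. To a $\CC^Q$-valued function $p$ on the circle, associate the vector $[p]\in\CC^n$ with blocks $X_jp(\zeta_j)/\sqrt n$. Then
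\begin{equation}
\chi(\Omega)[p]=[\chi p],\qquad[p]^*[p']=\sum_jp(\zeta_j)^*G_j\,p'(\zeta_j).
\label{eq:gram}
\end{equation}
Call a space of such functions \emph{reachable} if it is obtained from the space of constants in at most $Q$ steps. Each step adjoins one function $\chi p$, where $\chi$ is a multiplier and $p$ is in the current space.

\begin{lemma}
\label{lem:sim}
For $n>2Q$, there is a randomized simulator, the same for both models, whose output has the law of $Y$. It accesses $G=(G_1,\dots,G_m)$ only by adaptively reading a bounded number of the inner products in Eq.~(\ref{eq:gram}). In each run, all functions involved lie in one reachable space.
\end{lemma}

\begin{proof}
We reveal $U$ only as needed. The simulator keeps functions $p_l$ for which the vectors $[p_l]$ are orthonormal, together with the vectors $u_l=U[p_l]$. Let $V$ and $V'$ be the two spans. Conditionally on the past, $U$ is Haar distributed among the unitary maps that extend this isometry $V\to V'$. This remains true whenever we reveal the image under $U$ or $U^*$ of a vector determined by the past.

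Consider the $i$-th query $(v,\chi)$. If $v$ has a component orthogonal to $V'$, the image of its direction under $U^*$ is a uniform unit vector of $V^\perp$. Realize it as the normalized projection of column $i$ of $X$ onto $V^\perp$. This column is independent of the past, which involves only earlier columns. Up to scaling it equals $[e_i]$, where $e_i$ is the $i$-th constant coordinate vector. The projection is therefore a combination of $[e_i]$ and the $[p_l]$, with coefficients determined by their inner products. Add the new pair to the lists.

Now $U^*v=[p]$ for a known $p$ in the current function space, and the answer is $U[\chi p]$. Adjoin $\chi p$, and read the inner products needed to orthogonalize $[\chi p]$ against $V$. If a component remains, its direction is mapped by $U$ to a uniform unit vector of $V'^\perp$, which the simulator draws itself. It adds this pair and returns the answer. None of these operations uses the multiplicities $n_j$.
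\end{proof}

\textbf{Step 4: A perturbation that the queries cannot see.} Typically $mG_j\approx I$ in model 0, whereas $mG_j\approx P_t(\zeta_j)I$ in model 1. The next lemma moves the first weight toward the second while keeping all inner products on a reachable space fixed.

\begin{lemma}
\label{lem:hardy}
For each reachable space $\mathcal K$ there is a Hermitian $Q\times Q$ matrix function $Z$ on the circle such that:

\textbf{P1:} $\int p^*Zp'=0$ for all $p,p'\in\mathcal K$. In particular $\int Z=0$.

\textbf{P2:} The eigenvalues of $I+Z$ lie in $[\frac{1-t}{1+t},\frac{1+t}{1-t}]$, and $Z$ is Lipschitz with a constant depending only on $Q,r,t$.

\textbf{P3:} $-\int P_t\ln\det\big((I+Z)/P_t\big)\le2\beta$.
\end{lemma}

\begin{proof}
Let $B_r(\zeta)=\frac{r-\zeta}{1-r\zeta}$ and $B_{-r}(\zeta)=\frac{r+\zeta}{1+r\zeta}$. A \emph{factor} is a function $F=I-vv^*+B_avv^*$, with $a=\pm r$ and $v$ a unit vector. It is analytic, unitary on the circle and contractive in the disc. It satisfies $F(a)v=0$ and $v^*F(a)=0$. In trace norm,
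\begin{equation}
\|I-F(t)\|_1=1-B_a(t)\le\frac{(1-r)(1+t)}{1-rt}.
\label{eq:factor}
\end{equation}

We construct products $\Theta_1,\Theta_2$, with at most $Q$ factors in total, such that $p^*\Theta_1$ and $\Theta_2p$ are analytic for all $p\in\mathcal K$. For the constants take $\Theta_1=\Theta_2=I$. On the circle we have $\bar\psi=(\zeta-r)/(\zeta+r)$.

Suppose that we adjoin $\chi p$ with $\chi=\bar\psi^{\pm1}$. Then $(\chi p)^*\Theta_1=\psi^{\pm1}p^*\Theta_1$ is analytic. The function $\chi\Theta_2p$ has at most one pole in the disc, which is simple and located at some $a\in\{r,-r\}$. If there is a pole, let $v$ be the direction of its residue and replace $\Theta_2$ by $F\Theta_2$. This removes the pole and preserves all earlier conditions. If $\chi=\psi^{\pm1}$, then $\Theta_2\chi p$ is analytic, and we remove the possible pole of the row vector $(\chi p)^*\Theta_1$ by replacing $\Theta_1$ with $\Theta_1F$.

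Now put
\[
\Theta=\Theta_1\Theta_2,\qquad W(\zeta)=t\zeta\,\Theta(\zeta),\qquad Z=\sum_{l\ge1}\big(W^l+(W^*)^l\big).
\]
For $p,p'\in\mathcal K$ and $l\ge1$, the function
\[
p^*W^lp'=(t\zeta)^l\,(p^*\Theta_1)(\Theta_2\Theta_1)^{l-1}(\Theta_2p')
\]
is analytic and vanishes at zero, so its integral is zero. Taking conjugates handles $(W^*)^l$ and proves \textbf{P1}.

On the circle $W/t$ is unitary. Hence $I+Z=(1-t^2)(I-W)^{-1}(I-W^*)^{-1}$. Together with the bound on the number of factors, this gives \textbf{P2}.

Since $\|W\|\le t<1$ in the disc, Poisson's formula applies to $\det(I-W)$. It also gives $\int P_t\ln P_t=-\ln(1-t^2)$. Therefore
\begin{align*}
-\int P_t\ln\det\frac{I+Z}{P_t}
&=2\ln|\det(I-t^2\Theta(t))|-2Q\ln(1-t^2)\\
&=2\ln\Big|\det\Big(I+\frac{t^2}{1-t^2}\big(I-\Theta(t)\big)\Big)\Big|
\le\frac{2t^2}{1-t^2}\|I-\Theta(t)\|_1 .
\end{align*}
The factors are contractions at $t$. By telescoping, $\|I-\Theta(t)\|_1$ is at most $Q$ times the bound in Eq.~(\ref{eq:factor}). This proves \textbf{P3}.
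\end{proof}

We need \textbf{P1} to hold exactly for sums over the nodes $\zeta_j$. Let $\mathcal R$ be the span of all products of at most $2Q$ multipliers. This is a fixed finite-dimensional space, closed under conjugation, so it has a real-valued orthonormal basis. We seek a matrix function $Z'$ with entries in $\mathcal R$ such that
\[
\frac1m\sum_jh(\zeta_j)Z'(\zeta_j)=\int hZ-\frac1m\sum_jh(\zeta_j)Z(\zeta_j)\qquad\text{for all }h\in\mathcal R .
\]
In that basis, the matrix of this linear system is real and tends to the identity as $m\to\infty$. Its right-hand sides are Hermitian, and are $O(1/m)$ by \textbf{P2}. So for large $m$ there is a Hermitian solution with $\sup\|Z'\|=O(1/m)$, uniformly in $\mathcal K$. Set $\tilde Z_j=(Z+Z')(\zeta_j)/m$. For $p,p'\in\mathcal K$, each product of an entry of $p^*$ and an entry of $p'$ lies in $\mathcal R$. Thus
\begin{equation}
\sum_jp(\zeta_j)^*\tilde Z_j\,p'(\zeta_j)=\int p^*Zp'=0 .
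\label{eq:invisible}
\end{equation}

\textbf{Step 5: Change of measure.} The $G_j$ are independent complex Wishart matrices. Up to a constant depending only on $Q$, the density of $G_j$ is
\[
\frac{n^{n_jQ}\,(\det G_j)^{n_j-Q}\,e^{-n\tr G_j}}{\prod_{l=1}^{Q}(n_j-l)!}.
\]
Let $\varphi_0,\varphi_1$ be the joint densities in the two models. By Stirling's formula, uniformly on compact sets of positive definite tuples,
\[
\ln\varphi_1(G)=-n\,\mathcal I(G)+O(\ln n),\qquad\mathcal I(G)=\sum_j\big[\tr G_j-Q\pi_j-\pi_j\ln\det(G_j/\pi_j)\big].
\]
The same formula holds for $\varphi_0$ with $1/m$ in place of $\pi_j$. Each bracket is nonnegative, so $\ln\varphi_0\le O(\ln n)$ on such sets.

Let $\mathcal B$ be the set of $G$ with $\|mG_j-I\|\le\varepsilon'$ for all $j$. For fixed $m$ and $\varepsilon'>0$, its probability in model 0 tends to one, by the law of large numbers. For $G\in\mathcal B$,
\[
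m(G_j+\tilde Z_j)=I+Z(\zeta_j)+O(\varepsilon'+1/m),\qquad m\pi_j=P_t(\zeta_j)+O(1/m).
\]
By \textbf{P2} we may replace Riemann sums by integrals. Properties \textbf{P1} and \textbf{P3} then give
\[
\mathcal I(G+\tilde Z)\le2\beta+O(\varepsilon'+1/m),
\]
uniformly in $\mathcal K$. Fix $\varepsilon'$ small and $m$ large. Then, for all large $n$ and all reachable $\mathcal K$,
\begin{equation}
\varphi_0(G)\le e^{2n(\beta+\varepsilon)}\,\varphi_1(G+\tilde Z)\qquad\text{for all }G\in\mathcal B .
\label{eq:ratio}
\end{equation}

Now fix all the simulator's randomness other than $G$. It then reads a bounded number of real-linear functionals of $G$, each chosen from the previous readings. Extend it to all Hermitian tuples by stopping with output zero if an orthogonalization is undefined. The tuples that give the same complete sequence of readings form an affine subspace $\mathcal A$. On $\mathcal A$, the output $Y$ and the reachable space $\mathcal K$ are fixed. By Eq.~(\ref{eq:invisible}), translation by the corresponding $\tilde Z$ maps $\mathcal A$ to itself. Eq.~(\ref{eq:ratio}) therefore gives, for the Euclidean volume on $\mathcal A$,
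\[
\int_{\mathcal A\cap\mathcal B}Y\varphi_0\le e^{2n(\beta+\varepsilon)}\int_{\mathcal A}Y\varphi_1 .
\]
Orthonormalize the functionals in the order in which they are read, omitting dependent ones. Fubini's theorem, applied once for each reading, expresses Lebesgue measure as an integral of the volumes on these subspaces. This decomposition does not depend on the model. Integrating the last inequality over the subspaces, and then over the simulator's randomness, yields
\begin{equation}
\E_0[Y\mathbf 1_{\mathcal B}]\le e^{2n(\beta+\varepsilon)}\,\E_1Y .
\label{eq:change}
\end{equation}

\textbf{Step 6: Choice of $t$.} Put $\rho_*=-\ln\psi(t)-\beta$, and write
\[
\omega=\frac{r^2}{Q(1-r)}\ge\frac{\gamma}{12q},\qquad s=\frac{rt}{1-t}.
\]
Since $t\le r<1$, we have $1-t\le1-rt\le2(1-t)$. Hence
\[
\rho_*=\ln\Big(1+\frac{2rt}{1-rt}\Big)-\beta\ge\ln(1+s)-\frac{s^2}\omega .
\]
The condition $t\le r$ is equivalent to $s\le Q\omega$, so we may choose $s=\frac14\min(\omega,\sqrt\omega)$. If $\omega\le1$, then $\rho_*\ge\omega/5-\omega/16$. If $\omega\ge1$, then $\ln(1+s)\ge1/5$, and so $\rho_*\ge\frac{11}{16}\ln(1+\sqrt\omega/4)\ge\frac{11}{128}\ln(1+\omega)$. In both cases,
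\[
\rho_*\ge\frac1{12}\ln(1+\omega)\ge\frac1{144}\,\rho(q,\kappa).
\]

Take $\varepsilon=\rho_*/150$. Eq.~(\ref{eq:alt}) and~(\ref{eq:change}) give $\E_0[Y\mathbf 1_{\mathcal B}]\le e^{-2n(\rho_*-2\varepsilon)}$. By Markov's inequality, $-\ln Y\ge2n(\rho_*-3\varepsilon)$ with probability $1-o(1)$ in model 0. Moreover $\E_0\max(\ln Y,0)\le\E_0Y\le1$ by Eq.~(\ref{eq:kraft}). Overall,
\[
\E_f\,\mathrm{Red}(f)=\frac1d\,\E_0[-\ln Y]\ge\frac{49}{50}\,\rho_*-o(1).
\]
The error term is uniform over codecs and precisions. Since $\frac{49}{50}\cdot\frac1{144}>\frac1{150}$, the theorem follows for all sufficiently large $d$. \qed

\end{document}
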